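# Counting the local regions of polygon scheduling by removing one vertex

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $r\ge 2$ polygons with $m_1,\dots,m_r$ labeled vertices, $M$ in total, be rotated independently on one circle. Hurink proved that the vertices can appear in at most $m_1\cdots m_r\,(M-1)!/(M-r+1)!$ cyclic sequences, and that this number is attained under a nondegeneracy condition. It is also the number of his free arc labeled intrees. We give a short, self-contained proof of these statements by removing one vertex at a time. The same recurrence shows that the nondegeneracy condition is necessary for equality.

*Keywords:* Cyclic scheduling; Local regions; Deletion and contraction

## 1. Introduction

Suppose that several periodic train routes share a station. If one period is drawn as a circle, the arrivals of a route become the vertices of an inscribed polygon, and a timetable is chosen by rotating the polygons. This model goes back to Cerny [3].

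For regular polygons, Guldan [6] split the set of schedules into local regions and optimized over each of them. Brucker et al. [2] did the same for irregular polygons. A local region consists of the schedules with a prescribed cyclic sequence of vertices, so the number of these sequences is the number of subproblems to be solved.

Hurink [7, Theorems 3.4 and 3.5] determined this number. For polygons with $m_1,\dots,m_r$ vertices, $r\ge2$ and $M=m_1+\dots+m_r$, it is at most

$$\Big(\prod_{i=1}^r m_i\Big)\prod_{i=1}^{r-2}(M-i), \tag{1.1}$$

with equality under a nondegeneracy property ND. His proof encodes each region by a labeled tree, extends the tree to an acyclic graph, and replaces it by a so-called free tree. He then shows that under ND different free trees give different regions. Finally, he counts the free trees by summing over degree sequences, using the multinomial formula for labeled trees and the generalized Leibniz rule. We know of no other proof of this theorem.

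Local regions are closely related to the regions of arrangements on a torus. For these, Ehrenborg et al. [5] extended the counting formula of Zaslavsky [9]. To reach (1.1) that way, one would still have to determine the intersection poset and evaluate a sum of Möbius values. The case in which every polygon is a single point appears in Develin et al. [4]. Stanley [8] studied related questions for intervals moving on a line, and Bortoletto et al. [1] relate the regions of periodic timetabling to spanning trees.

In this note the regions are counted directly, without trees. We remove a vertex $v$ and ask in how many ways it can be put back into a given cyclic sequence. The answer is one more than the number of vertices that can reach the position of $v$. Pinning such a vertex to that position joins two polygons into one, and this gives a recurrence that is solved by (1.1). The idea is that of the classical deletion and restriction argument for hyperplane arrangements [9], applied here to all coincidences involving $v$ at once. Nondegeneracy passes easily through the induction because it says that all sums of one vertex from each polygon are distinct. No result from the literature is used in the proofs.

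Section 2 contains the definitions and derives the distinctness of sums from ND. Hurink's theorem is proved in Section 3. Section 4 gives two supplements that this proof does not need: ND is necessary for equality, and under ND Hurink's map from free trees to regions is a bijection. Section 5 concludes.

## 2. Formulation of the problem

We identify a circle of length $A$ with the group $\mathbb R/A$, oriented clockwise. A *polygon* is a nonempty finite subset of $\mathbb R/A$. An *instance* is a list $P=(P_1,\dots,P_r)$ of polygons, and $P_r$ is its *root*. We write $m_i=|P_i|$, $m=(m_1,\dots,m_r)$ and $M=\sum_i m_i$. The $M$ vertices are treated as distinguishable objects.

A *schedule* $t\in[\mathbb R/A]^r$ places the vertex $u\in P_i$ at $t_i+u$. It is *free* if no two vertices coincide. A cyclic sequence of the vertices is *realizable* if it occurs in a free schedule. Its *local region* consists of all schedules that have this sequence when coinciding vertices are suitably ordered.

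A free schedule has only one cyclic sequence. Hence the number $N(P)$ of local regions equals the number of realizable sequences. It does not change if we renumber the polygons or replace one of them by a rotated copy.

Following [7], consider intrees on the nodes $1,\dots,r$ with root $r$, in which each arc $(i,j)$ has a label $[u,w]$ with $u\in P_i$ and $w\in P_j$. Such a tree $T$ is *free* if no vertex is the second entry of two labels. The number of free trees depends only on $m$ and is denoted by $FT(m)$. Let $t(T)$ be the unique schedule with $t_r=0$ in which the two vertices of each label coincide. Hurink's condition is the following.

**Property ND.** Whenever $T$ is a free tree and vertices of $P_i$ and $P_j$, $i\ne j$, meet at a point in $t(T)$, every vertex in a label on the undirected path from $i$ to $j$ in $T$ lies at that point.

We work with a condition that does not mention trees.

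**Property DS** (*distinct sums*). The $m_1\cdots m_r$ sums $u_1+\dots+u_r$ with $u_i\in P_i$ are pairwise different in $\mathbb R/A$.

This property is also unaffected by renumbering or rotating polygons.

**Lemma 2.1.** *For $r\ge2$, ND implies DS.*

**Proof.** Let $\sum_i u_i=\sum_i u_i'$ with $u_i,u_i'\in P_i$. Take for $T$ the path $1\to2\to\dots\to r$ with label $[u_i,u'_{i+1}]$ on the arc $(i,i+1)$. This tree is free, and $t=t(T)$ satisfies

$$t_i+u_i=t_{i+1}+u'_{i+1},\qquad i=1,\dots,r-1.$$

Adding these equations and using $\sum_i u_i=\sum_i u_i'$ gives $t_1+u_1'=t_r+u_r$. So $u_1'$ and $u_r$ meet in $t(T)$. By ND, all the vertices $u_i,u_i'$ lie at one point, and hence $u_i=u_i'$ for every $i$. □

## 3. The number of local regions

Put

$$F(m)=m_1\cdots m_r\,\frac{(M-1)!}{(M-r+1)!}.$$

For $r\ge2$ this is (1.1), and for $r=1$ it equals $1$.

### 3.1. Removing a vertex

Let $r\ge2$ and fix a vertex $v$ of the root. We form two kinds of instances with $M-1$ vertices.

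* The instance $P-v$ is obtained by removing $v$. Its size vector is $m^-=(m_1,\dots,m_{r-1},m_r-1)$. If $m_r=1$, we set $N(P-v)=FT(m^-)=F(m^-)=0$.

* For $w\in P_j$ with $j<r$, we remove $v$, rotate $P_j$ until $w$ takes the place of $v$, and join $P_j$ to the root. The new root is
$$(P_r\setminus\{v\})\cup(P_j+v-w).$$
We call $w$ *admissible* if this union is disjoint, and then denote the resulting instance of $r-1$ polygons by $P/w$.

The size vector of $P/w$ is denoted by $m^{(j)}$. It arises from $m$ by omitting $m_j$ and replacing $m_r$ by $m_r+m_j-1$.

**Lemma 3.1.** *For every instance with $r\ge2$ and every $v\in P_r$,*

$$N(P)=N(P-v)+\sum_{w\text{ admissible}}N(P/w). \tag{3.1}$$

**Proof.** If $m_r=1$, all $M-1$ vertices $w$ are admissible, and each $P/w$ is $(P_1,\dots,P_{r-1})$ up to renumbering and rotation. Since $v$ can be put into any of the $M-1$ gaps of a realizable sequence of that instance, (3.1) holds.

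Let $m_r\ge2$. A common rotation preserves cyclic sequences, so we may hold the root still, with a vertex $z\neq v$ at $0$ and with $v$ at some $a\in(0,A)$. We describe a free schedule of $P-v$ by the vector $x$ of the positions $x_u\in[0,A)$ of its vertices.

Fix a realizable sequence $\sigma=(u_1,\dots,u_{M-1})$ of $P-v$, written with $u_1=z$. The vectors realizing $\sigma$ are those which satisfy

$$0=x_{u_1}<x_{u_2}<\dots<x_{u_{M-1}}<A$$

and in which $x_{u_l}-x_{u_k}$ is the prescribed clockwise distance whenever $k<l$ and $u_k,u_l$ belong to the same polygon. They form a convex set $K$.

Call a vertex $w$ *crossing* for $\sigma$ if $x_w=a$ for some $x\in K$, and let $c(\sigma)$ be the number of crossing vertices. No vertex of the root is crossing. By convexity, a vertex that is not crossing lies before $a$ throughout $K$ or after $a$ throughout $K$. The vertices of the first kind form an initial segment of $\sigma$, and those of the second kind form a final segment. The crossing vertices lie between the two segments. This leaves at most $c(\sigma)+1$ places at which $v$ can be inserted into $\sigma$.

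Each of these places gives a realizable sequence of $P$. If $c(\sigma)=0$, any $x\in K$ shows this. Otherwise each place is next to a crossing vertex $w$. Choose $x\in K$ with $x_w=a$ and turn the polygon of $w$ slightly. Depending on the direction, $v$ comes immediately before or immediately after $w$.

Summing over $\sigma$, we obtain

$$N(P)=\sum_\sigma\big(1+c(\sigma)\big)=N(P-v)+\sum_w\#\{\sigma: w\text{ is crossing for }\sigma\}.$$

If $w$ is admissible, the free schedules of $P-v$ with $x_w=a$ are precisely the free schedules of $P/w$. If it is not, there are no such schedules. This proves (3.1). □

**Lemma 3.2.** *For $r\ge2$,*

$$F(m)=F(m^-)+\sum_{j<r}m_jF(m^{(j)}). \tag{3.2}$$

**Proof.** With $C=m_1\cdots m_{r-1}\,(M-2)!/(M-r+1)!$ we have

$$F(m^-)=C(m_r-1)(M-r+1),\qquad m_jF(m^{(j)})=C(m_r-1+m_j).$$

So the right-hand side of (3.2) equals $C\,[(m_r-1)M+M-m_r]=C\,m_r(M-1)=F(m)$. □

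### 3.2. Hurink's theorem

The free trees obey the same recurrence.

**Theorem 3.1** (Hurink [7, Theorem 3.4]). *The number of free trees is $FT(m)=F(m)$.*

**Proof.** For $r=1$ both sides are $1$. Let $r\ge2$ and fix $v\in P_r$. There are $FT(m^-)$ free trees in whose labels $v$ does not occur. In any other free tree, $v$ occurs in exactly one label $[w,v]$, say on the arc $(j,r)$.

Contract this arc, and give the new root the vertices of $P_j$ and of $P_r\setminus\{v\}$. For fixed $w$, this is a bijection onto the free trees with size vector $m^{(j)}$: to undo it, send each arc entering the new root to $j$ or to $r$, as its label dictates. Thus $FT$ satisfies (3.2), and induction on $M$ finishes the proof. □

**Theorem 3.2** (Hurink [7, Theorem 3.5 and the preceding bound]). *Every instance with $r\ge2$ has at most*

$$FT(m)=\Big(\prod_{i=1}^r m_i\Big)\prod_{i=1}^{r-2}(M-i)$$

*local regions. If the instance has property ND, it has exactly this many.*

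**Proof.** By Lemma 2.1 and Theorem 3.1 it suffices to prove that $N(P)\le F(m)$ for all $r\ge1$, with equality under DS. We use induction on $M$. For $r=1$ both sides are $1$. For $r\ge2$, the inequality follows by comparing (3.1) and (3.2) term by term.

Now assume DS. If $m_r\ge2$, then $P-v$ inherits DS. Given $w\in P_j$ with $j<r$, rotate $P_j$ and $P_r$ so that $v=w=0$. A common point $y\neq0$ of these two polygons would give $y+0=0+y$, contrary to DS. So $w$ is admissible. The root of $P/w$ is $P_j\cup P_r$, which is contained in the sumset $P_j+P_r$, so $P/w$ inherits DS as well. By induction, the right-hand sides of (3.1) and (3.2) agree term by term. □

Property DS holds, for example, when $A$ and the $M$ vertex coordinates are linearly independent over $\mathbb Q$. The bound is therefore attained for every size vector.

## 4. Two supplements

### 4.1. The case of equality

**Theorem 4.1.** *For $r\ge2$, the conditions ND, DS and $N(P)=F(m)$ are equivalent.*

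**Proof.** We have seen that ND implies DS and that DS implies $N(P)=F(m)$.

Assume DS, and let $y\in P_i$ and $y'\in P_j$ meet in $t(T)$, where $i\ne j$. Follow the path from $i$ to $j$ in $T$. The labels specify a vertex $u_k'$ by which we enter, and a vertex $u_k$ by which we leave, each polygon $P_k$ on the path, where we put $u_i'=y$ and $u_j=y'$. This walk on the circle ends where it began, so $\sum_k(u_k-u_k')=0$. By DS, $u_k=u_k'$ for all these $k$. The walk therefore stays at one point, which proves ND.

It remains to show that $N(P)<F(m)$ if DS fails. We use induction on $M$, noting that DS cannot fail for a single polygon. Let $\sum_i u_i=\sum_i u_i'$ for two different choices of vertices, numbered so that $u_r\ne u_r'$. Apply (3.1) with $v=u_r$, and consider $w=u_1'$.

If $w$ is not admissible, a positive term of (3.2) has no counterpart in (3.1). If $w$ is admissible, rotate $P_1$ and $P_r$ so that $v=w=0$. Then $u_1$ and $u_r'$ are different vertices of the root of $P/w$, and

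$$u_1+\sum_{1<i<r}u_i=u_r'+\sum_{1<i<r}u_i'.$$

So $P/w$ violates DS, and $N(P/w)<F(m^{(1)})$ by induction. In both cases the upper bound for the remaining terms gives $N(P)<F(m)$. □

### 4.2. The correspondence with free trees

For a free tree $T$, let $\sigma(T)$ be the cyclic sequence of $t(T)$ in which coinciding vertices are listed by decreasing depth of their polygons in $T$, with ties broken by increasing index. This is the sequence that defines the region $\mathscr L(T)$ in [7].

Once the count is known, only surjectivity has to be checked. The argument below condenses the ideas of [7, Theorems 3.1 and 3.3].

**Theorem 4.2.** *Let $r\ge2$. Every realizable sequence equals $\sigma(T)$ for some free tree $T$. Under ND, the map $T\mapsto\sigma(T)$ is a bijection from the free trees onto the realizable sequences.*

**Proof.** Take a free schedule with sequence $\sigma$ and $t_r=0$. Turn each $P_i$ by a real amount $\delta_i$, with $\delta_r=0$. The gap $g>0$ from a vertex $u\in P_i$ to its successor $w\in P_j$ in $\sigma$ becomes $g+\delta_j-\delta_i$. The vectors $\delta$ for which all gaps remain nonnegative form a nonempty compact set. Choose one that maximizes $\sum_i\delta_i$.

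For each gap that is now zero, draw the arc $(i,j)$ with label $[u,w]$. Along such an arc $\delta_i>\delta_j$, so there is no directed cycle. Each node $i\ne r$ has an outgoing arc, since otherwise $\delta_i$ could be increased. Hence all maximal directed paths end at $r$.

Let $h(i)$ be the largest number of arcs on a path from $i$ to $r$. For each $i\neq r$, keep one arc $(i,j)$ with $h(j)=h(i)-1$. This gives an intree $T$ with depth function $h$, and $T$ is free because each vertex has only one predecessor in $\sigma$. The turned schedule is $t(T)$. Since $h$ decreases across every zero gap, $\sigma=\sigma(T)$.

Under ND there are as many free trees as realizable sequences by Theorem 3.2, and the second assertion follows. □

## 5. Conclusion

For polygons on one circle, the number of local regions satisfies the recurrence (3.1), whose proof needs only the convexity of a region. This recurrence gives Hurink's bound and shows that it is attained exactly when all sums of one vertex from each polygon are distinct. It also determines the number of regions of a degenerate instance, although not in closed form. The path constrained problem on several circles, for which [7] gives no closed formula, has not been treated here.
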